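# Multi-Rate Planning and Control of Analytic Single-Input Systems in Normal Form: Bézier Plans of Size Polylogarithmic in the Constraint Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-rate architectures pair a slow convex planner with a fast nonlinear tracking controller. Csomay-Shanklin, Taylor, Rosolia and Ames proved that such an architecture, built on Bézier curves, satisfies state and input constraints under bounded disturbances if its first planning problem is feasible. We bound how large that problem must be. As in their work, the system has one input, is in feedback linearizable normal form, and is confined to a polytope. We extend their theorem to nonuniform knots, arbitrary curve order and time-varying input certificates.

Suppose that the undisturbed system can reach the origin in $N$ planning periods, with a constraint margin exceeding an explicit multiple of the disturbance bound by a small $\epsilon>0$. Then some initialization, depending on the initial state, makes the problem feasible with $N\log^{O(1)}(1/\epsilon)$ control points for analytic dynamics, and $N\epsilon^{-1/r}\log^{O(1)}(1/\epsilon)$ for $C^r$ dynamics. Nothing is assumed about how often constraints become active. The original formulation can require order $1/\epsilon$ control points even for a linear system, and the exponent $1/r$ is optimal in the worst case.

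## I. Introduction

Autonomous systems are commonly controlled in layers. A planner looks ahead at a slow rate, a feedback controller rejects disturbances at a fast rate, and limits on the state and input must hold for the two together. The cost of certifying those limits also matters. A planner that needs a very large optimization problem to certify motion near the limits cannot run in real time.

On the side of guarantees, Csomay-Shanklin, Taylor, Rosolia and Ames [1] combined tube Model Predictive Control (MPC) [2] with a Control Lyapunov Function (CLF) tracker. Their planner is a second-order cone program over Bézier control points. Their main theorem derives recursive feasibility and continuous-time constraint satisfaction from feasibility at time zero. Later work gave linear certificates and refined them by subdivision [3], and treated linear layers with different models [4]. Successive convexification offers another route to robust nonlinear MPC [5]. These results give sufficient conditions for safety, but do not bound the problem size needed to meet them.

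On the side of approximation, composite Bernstein approximants converge at algebraic rates [6]. Movable knots can make control point bounds tight, and give fast convergence in experiments [7]. For $hp$ collocation, exponential convergence is proved for sufficiently regular problems with control constraints. With state constraints it has been observed when the knots are placed at the junctions [8].

The difficulty is that there may be infinitely many junctions. Without state constraints, Sussmann's bang-bang theorem bounds the number of switches for a class of analytic systems [9]. With state constraints, optimal trajectories can chatter [10], even for a chain of four integrators [11]. Chattering can be regularized [12], but the rates obtained there assume a law for the accumulation of switching times.

In this work we strengthen the main theorem of [1]. We keep its guarantees under its hypotheses, and add arrival in the tracking tube about the origin at a prescribed time. Our main contribution concerns the feasibility hypothesis. If the undisturbed system can reach the origin with a small margin $\epsilon$ beyond an explicit reserve for tracking, a suitable initialization meets that hypothesis. For analytic dynamics it has polylogarithmically many control points per period. To our knowledge this is the first such bound for nonlinear dynamics with state constraints and no assumption on the junctions. The exponent of the logarithm depends on the system and is not explicit, and the initialization is computed offline.

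Section II recalls the tracker, and Sections III and IV give certificates for state and input constraints. Section V shows that, for analytic constraints, any feasible motion can be replaced up to a small error by a short chain of arcs. Section VI presents the architecture and the main theorem, and Section VII gives lower bounds. All proofs are in the appendix.

## II. Low-Level Controller Design

This section follows [1]. Consider
$$\dot x=Ax+B\big(f(x)+g(x)u\big)+w(t),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R$, $Ax=(x_2,\dots,x_n,0)$ and $B=(0,\dots,0,1)^\top$. Norms are Euclidean. The disturbance $w(t)\in\mathbb R^n$ is piecewise continuous, with $\|w(t)\|\le\bar w$.

**Assumption 1.** The functions $f,g$ are $C^1$ on $\mathbb R^n$, $f(0)=0$, and $g$ never vanishes. Changing the sign of $u$ if necessary, we take $g>0$.

**Assumption 2.** The input set is $\mathcal U=[-u_{\max},u_{\max}]$. The state set $\mathcal X=\{x: L_j^\top x\le\ell_j,\ j=1,\dots,q\}$ is compact and contains $0$ in its interior. We normalize $\|L_j\|=1$.

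A *plan* is a continuous curve $x_d$ with $\dot x_d=Ax_d+Bv_d$ for a piecewise continuous $v_d$. Choose $K$ so that $F=A-BK^\top$ is Hurwitz, and let $F^\top P+PF=-Q$ with $Q\succ0$. With $e=x-x_d$, set
$$k^{\rm ff}=\frac{v_d-f(x)}{g(x)},\qquad k^{\rm fbl}=k^{\rm ff}-\frac{K^\top e}{g(x)}.$$
The controller $k^{\rm clf}$ returns the input closest to $k^{\rm ff}$ that satisfies
$$2e^\top P\big(Ae+B(f(x)+g(x)u-v_d)\big)\le-\lambda_{\min}(Q)\|e\|^2.\tag{2}$$
Where it is discontinuous, we use Filippov solutions. Define
$$\gamma=\frac{4\lambda_{\max}(P)^3}{\lambda_{\min}(Q)^2},\qquad \mathcal E=\{e:e^\top Pe\le\gamma\bar w^2\},\qquad \bar e=\bar w\sqrt{\gamma/\lambda_{\min}(P)},$$
so that $\|e\|\le\bar e$ on $\mathcal E$.

**Definition 1.** A pair $(\xi,v)\in\mathbb R^n\times\mathbb R$ is *safe* if, for every $e\in\mathcal E$,
$$\xi+e\in\mathcal X,\qquad |v-f(\xi+e)|+|K^\top e|\le u_{\max}\,g(\xi+e).$$

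**Lemma 1** (after [1]). Suppose that $(x_d,v_d)$ is safe throughout an interval and that $e\in\mathcal E$ initially. Under $k^{\rm clf}$, solutions exist on that interval and satisfy $e\in\mathcal E$, $x\in\mathcal X$ and $u\in\mathcal U$.

## III. Bézier Curves & State Constraints

Fix a planning period $T>0$ and a horizon $N$. Choose knots $0=t_0<\dots<t_S=NT$ that include all multiples of $T$ in this range, and an order $p\ge n$. On $I_k=[t_k,t_{k+1}]$, let the first component of $x_d$ be a Bézier curve of order $p$. Then
$$\big(x_d(t),v_d(t)\big)=\sum_{i=0}^p\binom pi\tau^i(1-\tau)^{p-i}(\zeta_{k,i},v_{k,i}),\qquad \tau=\frac{t-t_k}{t_{k+1}-t_k},\tag{3}$$
where $\zeta_{k,i}\in\mathbb R^n$ and $v_{k,i}\in\mathbb R$ are linear in the $p+1$ control points of the curve. We call $S(p+1)$ the *size* of the plan. In [1], $S=N$ and $p=2n-1$.

Since (3) is a convex combination, the linear constraints $\zeta_{k,i}\in\mathcal X\ominus\mathcal E$ keep the plan in $\mathcal X\ominus\mathcal E$. This test is conservative, but a few more knots remove the conservatism. The next lemma is a quantitative form of the classical one-circle theorem; see [13].

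**Lemma 2.** Let $\Psi$ be a polynomial of degree at most $p$, with $0<\eta\le\Psi\le R$ on a compact interval. The interval can be cut into $O(p\log(2pR/\eta))$ pieces so that $\Psi$ has positive control points of order $p$ on every subinterval of every piece.

## IV. Input Constraints

The input certificate of [1] fixes a point $\bar x_k\in\mathcal X$ for each segment. It requires $\|\zeta_{k,i}-\bar x_k\|\le b_1$ and $|v_{k,i}-f(\bar x_k)|\le b_2$, together with a convex inequality that implies
$$\big(g(\bar x_k)^{-1}+\beta(\bar e+b_1)\big)\big(b_2+\alpha(\bar e+b_1)+\|K\|\bar e\big)\le u_{\max}.\tag{4}$$
Here $\alpha$ and $\beta$ are Lipschitz constants of $f$ and $1/g$ on $\mathcal X$. The resulting bounds on $v_d$ are constant on each segment. We let them vary in time.

**Definition 2.** A *corridor* on $I_k$ consists of polynomials $\bar x_k,v_k^-,v_k^+$ of degree at most $p$, a slope $\vartheta_k\ge0$ and a radius $\varrho_k\in[0,\infty]$ with the following property. For $t\in I_k$ and $\xi\in\mathcal X\ominus\mathcal E$, the pair $(\xi,v)$ is safe whenever
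$$\Delta:=\|\xi-\bar x_k(t)\|\le\varrho_k,\qquad v_k^-(t)+\vartheta_k\Delta\le v\le v_k^+(t)-\vartheta_k\Delta.$$

Let $\vartheta$ be a Lipschitz constant of both functions $f\pm u_{\max}g$ on $\mathcal X$, and put
$$F^\pm(x)=f(x)\pm\big(u_{\max}g(x)-(\vartheta+\|K\|)\bar e\big).$$

**Lemma 3.** If $\bar x_k\in\mathcal X$, $v_k^-\ge F^-(\bar x_k)$ and $v_k^+\le F^+(\bar x_k)$ on $I_k$, then these polynomials form a corridor with $\vartheta_k=\vartheta$ and $\varrho_k=\infty$.

Write $\bar x_{k,i}$ and $v^\pm_{k,i}$ for the control points of a corridor.

**Lemma 4.** The pair $(x_d,v_d)$ is safe throughout $I_k$ if there are numbers $b_{k,i}$ such that, for $i=0,\dots,p$,
$$\begin{gathered}\zeta_{k,i}\in\mathcal X\ominus\mathcal E,\qquad\|\zeta_{k,i}-\bar x_{k,i}\|\le b_{k,i}\le\varrho_k,\\ v^-_{k,i}+\vartheta_kb_{k,i}\le v_{k,i}\le v^+_{k,i}-\vartheta_kb_{k,i}.\end{gathered}\tag{5}$$

## V. Trajectory Compression

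This section contains the main technical result, which treats state and input constraints alike. For a scalar function $y$, write $z=(y,\dot y,\dots,y^{(n)})$ and $x=(z_1,\dots,z_n)$. Consider finitely many constraints
$$s_j(z)=\varsigma_j\big(z_{d_j+1}-\phi_j(z_1,\dots,z_{d_j};\pi)\big)\ge0,\tag{6}$$
with signs $\varsigma_j=\pm1$, *orders* $d_j\in\{0,\dots,n\}$, and a parameter $\pi$ in a bounded subset $\Pi$ of a Euclidean space.

**Definition 3.** The constraints (6) form an *analytic family* if:

1. Each $\phi_j$ is real analytic everywhere, jointly in all its arguments.
2. Exactly two constraints have order $n$. They are $s_+=\phi_+-z_{n+1}$ and $s_-=z_{n+1}-\phi_-$, and $\phi_-<\phi_+$ for $\pi\in\Pi$.
3. The remaining constraints, called state constraints, define a set $\{x:s_j\ge-1\text{ for all of them}\}$ that is bounded uniformly in $\pi\in\Pi$.

Every facet of a polytope takes the form (6) after division by the modulus of its last nonzero coefficient.

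**Definition 4.** An *arc* is a solution of one equation $s_j(z)=0$. A *$\delta$-chain* from $x^0$ to $x^1$ is a partition of $[0,\tau]$ with an arc on each piece, subject to two conditions. Every $s_j$ is at least $-\delta$ on every arc. The mismatch in $x$ is at most $\delta$ at each junction and at the two endpoints.

**Theorem 1.** For every analytic family and every $T>0$ there are $\kappa,\delta_0>0$ with the following property. Let $\pi\in\Pi$, $0<\tau\le T$ and $0<\delta\le\delta_0$. If some $y\in W^{n,\infty}(0,\tau)$ satisfying (6) joins $x^0$ to $x^1$, then so does a $\delta$-chain on $[0,\tau]$ with at most $\log^\kappa(1/\delta)$ arcs.

The chain need not stay close to $y$. It follows the solution of an auxiliary optimal control problem. That solution may chatter, but we show that only polylogarithmically many of its arcs are visible at resolution $\delta$.

## VI. Multi-Rate Control Architecture

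### A. Model Predictive Control

An *initialization* is a choice of knots, an order, and a corridor on each segment. At time $iT<NT$, the planner solves the following finite time optimal control problem over the segments in $[iT,NT]$:
$$\begin{aligned}\min\quad&\text{a convex function of the control points}\\ \text{s.t.}\quad&\zeta_{k,p}=\zeta_{k+1,0}\ \text{ at each interior knot},\\&x(iT)-x_d(iT)\in\mathcal E,\qquad x_d(NT)=0,\\&\text{(5) on each segment.}\end{aligned}\tag{FTOCP}$$
For a convex quadratic cost this is a second-order cone program. For fixed $n$ and $q$, it has $O(S(p+1))$ variables and constraints. Unlike [1], we hold the terminal time fixed. We also omit the linearized dynamics, which Lemma 1 does not need.

### B. The Multi-Rate Architecture

**Algorithm 1.**

1. At $t=iT<NT$, optionally replace the corridors, for instance by centering them on the previous plan.
2. Solve (FTOCP). If it is infeasible, restore the previous corridors and solve it again.
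3. On $[iT,(i+1)T)$, track the resulting plan with $k^{\rm clf}$.
4. For $t\ge NT$, track $x_d=0$.

The fallback in step 2 is taken from [1]. We say that a trajectory of (1) with $w=0$ and measurable input has *margin* $m$ if $|u|\le u_{\max}-m$ and $L_j^\top x\le\ell_j-m$ for all $j$. Put
$$g_{\min}=\min_{\mathcal X}g,\qquad c_0=\max\{1,(\vartheta+\|K\|)/g_{\min}\}.$$

**Theorem 2.** Let Assumptions 1 and 2 hold.

**(a)** Suppose that $(0,0)$ is safe and (FTOCP) is feasible at $t=0$. For every disturbance bounded by $\bar w$, Algorithm 1 is then defined for all time, with $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$. Moreover, $x(t)\in\mathcal E$ for $t\ge NT$.

**(b)** Suppose that the hypotheses of [1, Theorem 2] hold, with $\alpha,\beta$ as in (4). Then those of (a) hold for an initialization with $S=N$ and $p=2n-1$.

**(c)** Suppose that $f,g$ are real analytic on $\mathbb R^n$, or of class $C^r$ for an integer $r\ge1$. There are $\kappa,\epsilon_0>0$, independent of $N$, $\bar w$ and $x(0)$, with the following property. Let $0<\epsilon\le\epsilon_0$, and let $x^\circ$ be a trajectory with margin $c_0\bar e+\epsilon$ from $x(0)$ to $x^\circ(NT)=0$. Then the hypotheses of (a) hold for an initialization with
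$$S(p+1)\le\begin{cases}N\log^\kappa(1/\epsilon)&\text{in the analytic case},\\ N\epsilon^{-1/r}\log^\kappa(1/\epsilon)&\text{in the }C^r\text{ case}.\end{cases}$$
This initialization admits a feasible plan with $x_d(iT)=x^\circ(iT)$ for $i=0,\dots,N$.

In the $C^r$ case, $\kappa$ and $\epsilon_0$ depend on $f,g$ only through bounds on the $C^r$ norms of $f$ and $\log g$ on a fixed neighborhood of $\mathcal X$.

By the interpolation property in (c), if the cost depends only on the sampled states, the first plan costs no more than $x^\circ$. The analytic case includes the example $f=\sin x_1+x_2^3$, $g=1$ simulated in [1].

**Remark 1.** Like the linearization points in [1], the initialization depends on $x(0)$. For a fixed analytic system and horizon, one of polylogarithmic size can be found without knowing $x^\circ$, by searching a graph of size polynomial in $1/\epsilon$ (Appendix D). The polylogarithmic bound concerns the programs solved online, not this search.

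## VII. Lower Bounds

We test the size bounds on the problem of braking before a wall:
$$\dot x_1=x_2,\qquad\dot x_2=f(x_2)+u,\qquad|u|\le1,\qquad\mathcal X=[-2,2]^2.$$

**Theorem 3.** For each $f$ below and all small $\epsilon>0$, there is a state $x^\epsilon$ that can be steered to the origin with margin $\epsilon$, in a time independent of $\epsilon$, and for which the following holds. Take any plan with $S$ polynomial segments of order $p$, with any knots and horizon. Suppose that it starts within $\epsilon$ of $x^\epsilon$, ends at $0$, and satisfies $x_d\in\mathcal X$ and $|v_d-f(x_{d,2})|\le1$. Then, for an absolute constant $c>0$:

**(a)** If $f=-x_2$ and the plan satisfies the certificate of [1] on each segment, then $S\ge c/\epsilon$.

**(b)** If $f=-x_2$, then $(32S(p+1))^{p+1}\ge c/\epsilon$.

**(c)** If $f=10^5\epsilon\sin(\epsilon^{-1/r}x_2)$, then $S(p+1)\ge c\,\epsilon^{-1/r}$.

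When $c_0\bar e\le\epsilon/2$, Theorems 2(c) and 3 both apply. Part (a) then shows an exponential separation from the formulation of [1].

By (b), the size must grow at least like $\log(1/\epsilon)/\log\log(1/\epsilon)$, and a fixed order forces polynomial growth. The functions in (c) are uniformly bounded in $C^r$, so the exponent $1/r$ cannot be lowered in a bound with the uniformity of Theorem 2.

## VIII. Conclusion and Future Work

For analytic single-input systems in normal form, the guarantees of [1] can be obtained with convex programs whose size is polylogarithmic in the inverse of the margin left after tracking. For $C^r$ dynamics, the worst-case size is $\epsilon^{-1/r}$ up to logarithms. The best exponent $\kappa$ and a fast method for placing the knots remain to be found. Our proof uses the single input throughout, and it does not cover multiple inputs or zero dynamics.

## Appendix

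### A. Proofs of Lemmas 1–4

*Lemma 1.* For $V=e^\top Pe$, inequality (2) gives
$$\dot V\le-\lambda_{\min}(Q)\|e\|^2+2\lambda_{\max}(P)\|e\|\bar w.$$
This is nonpositive when $V\ge\gamma\bar w^2$. Hence $e$ stays in $\mathcal E$, solutions continue, and $x\in\mathcal X$.

The inputs satisfying (2) form an interval containing $k^{\rm fbl}$, so $k^{\rm clf}$ lies between $k^{\rm ff}$ and $k^{\rm fbl}$. Safety puts both of these in $\mathcal U$. This inclusion and (2) are closed conditions that are convex in $u$, so they also hold for Filippov solutions. ∎

*Lemma 2.* Rescale the interval to $[0,1]$. Markov's inequality gives $|\Psi^{(l)}|\le(2p^2)^lR$ there. Thus $|\Psi(z)-\Psi(t)|\le R(\exp(2p^2|z-t|)-1)$ for $t\in[0,1]$ and complex $z$. Every root therefore has distance at least $\eta/(4p^2R)$ from $[0,1]$.

Repeatedly bisect any interval that is the diameter of a closed disc containing a root. There are at most $2p$ bisections at each level and $O(\log(2pR/\eta))$ levels.

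On a subinterval $[a,b]$ of a final piece, write $\Psi$ as a product of positive factors, each of degree at most one or of the form $|t-z|^2$. The latter have control points $|a-z|^2$, $\operatorname{Re}\big((a-z)\overline{(b-z)}\big)$ and $|b-z|^2$. These are positive because $z$ lies outside the disc with diameter $[a,b]$. Products and degree elevation preserve positivity of control points. ∎

*Lemma 3.* For $x=\xi+e$ we have $\|x-\bar x_k(t)\|\le\Delta+\bar e$. Hence
$$v\le F^+(\bar x_k(t))-\vartheta\Delta\le f(x)+u_{\max}g(x)-|K^\top e|.$$
The lower bound is symmetric. ∎

*Lemma 4.* Let $b(t)$ be the polynomial with control points $b_{k,i}$. Averaging (5) with the weights in (3) gives
$$x_d\in\mathcal X\ominus\mathcal E,\qquad\|x_d-\bar x_k\|\le b\le\varrho_k,\qquad v_k^-+\vartheta_kb\le v_d\le v_k^+-\vartheta_kb.$$
Definition 2 now applies. ∎

### B. Proof of Theorem 1

Constants $C$ and those in $O(\cdot)$ depend only on the family and $T$. We take $\delta$ small and put $\Lambda=\log(1/\delta)$. It suffices to construct a $C\delta^{1/(2n)}$-chain with at most $\Lambda^C$ arcs, and then replace $\delta$ by $\delta^{4n}$.

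**Step 1: An auxiliary extremal.** Minimize
$$\int_0^\tau y\,dt+\delta^{-1}\big(\sigma+\|x(\tau)-x^1\|^2\big)$$
over $\sigma\in[0,1]$ and trajectories from $x^0$ of
$$y^{(n)}=\phi_-+(\phi_+-\phi_-)u,\qquad u\in[0,1],$$
subject to $s_j+\sigma\ge0$ for each state constraint. The states are bounded and the velocity sets are compact and convex, so Filippov's existence theorem gives a minimizer. Comparison with the given trajectory yields $\sigma+\|x(\tau)-x^1\|^2\le C\delta$. In particular, $\sigma<1$.

From now on $y$ denotes this minimizer. Through Step 5, we absorb $\sigma$ into the state constraints as one more parameter.

We use the maximum principle with state constraints [14, Ch. 9], treating $\sigma$ as a constant state. It provides a number $\lambda^*\ge0$, measures $\mu_j\ge0$ supported on $\{s_j=0\}$, and a right-continuous costate $\lambda$ of bounded variation, not all zero. The control maximizes $H=\lambda^\top\dot x-\lambda^*x_1$ almost everywhere, and
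$$\begin{gathered}d\lambda=-\nabla_xH\,dt-\sum_j\nabla s_j\,d\mu_j,\\ \lambda(\tau)=-2\lambda^*\delta^{-1}(x(\tau)-x^1),\qquad\sum_j\mu_j([0,\tau])\le\lambda^*/\delta.\end{gathered}$$
The last inequality is the transversality condition for $\sigma$. If $\lambda^*=0$ then all multipliers vanish, so we may take $\lambda^*=1$.

Set $\lambda_0=-1$, $\lambda_{n+1}=0$ and $d\mu_\pm=\max(\pm\lambda_n,0)\,dt$. With $j$ now ranging over all constraints, we have $s_j=0$ $\mu_j$-almost everywhere, and
$$d\lambda_i=-\lambda_{i-1}\,dt-\sum_j\partial_is_j\,d\mu_j,\qquad i=1,\dots,n+1.\tag{7}$$
By Gronwall's inequality, all the measures $\mu_j$ and $|d\lambda_i|$ have mass at most $C/\delta$.

**Step 2: Coordinates adapted to a constraint.** Let $c$ be a state constraint of order $i$, and put $\psi_c=\varsigma_cs_c$. The variables $z_1,\dots,z_i,\psi_c,\dots,\psi_c^{(n-i)}$ arise from $z$ by a triangular analytic change of coordinates.

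For a constraint $j$ of order $i+d$ with $d\ge0$, let $a_{cj}(z_1,\dots,z_i)$ be the value of $s_j$ when $\psi_c$ and its derivatives are set to zero. Along the minimizer,
$$s_j=a_{cj}+\varsigma_j\psi_c^{(d)}+O\Big(\sum_{l<d}|\psi_c^{(l)}|\Big).\tag{8}$$
Let $a^l_{cj}$ be the $l$-th Lie derivative of $a_{cj}$ along the vector field $(z_2,\dots,z_i,\phi_c)$. If $i=0$, it is zero for $l\ge1$. There is an integer $R\ge1$, depending only on the family, such that
$$\tfrac{d}{dt}a^l_{cj}=a^{l+1}_{cj}+O(s_c)\quad(l<R),\qquad|a^R_{cj}|\le C\sum_{l<R}|a^l_{cj}|.\tag{9}$$

The first relation is the chain rule. The second is the usual Noetherian argument (compare [9]). At each point of state and parameter space, the ideals generated by the analytic germs $a^0_{cj},\dots,a^l_{cj}$ stabilize. So near that point some $a^l_{cj}$ is an analytic combination of its predecessors. Differentiating shows the same for every larger index. Compactness gives a common $R$ and $C$.

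**Step 3: Selection of a window.** Divide $(0,\tau]$ into equal cells, open on the left, of length in $[\delta,2\delta]$. If $\tau<\delta$, use one cell. Call a union of consecutive cells *simple* if it is a single cell, or if some $s_j$ is at most $\delta$ almost everywhere on it.

We claim that $(0,\tau]$ can be partitioned into at most $\Lambda^C$ simple intervals. Choose longest simple intervals greedily from the left. The union of two consecutive ones is not simple. It therefore suffices to derive a contradiction from a run of $\Lambda^C$ consecutive nonsimple intervals, with $C$ large. This occupies the rest of Steps 3–5.

Call a function $F$ *steady* on $I$, with threshold $\theta$, if $F/a\in[1,2]$ on $I$ for a constant $a$ with $|a|\ge\theta$. If $F$ is not steady, then
$$\sup_I|F|\le2\operatorname{osc}_IF+2\theta.\tag{10}$$
We use the threshold $\delta^{2i}$ for $\lambda_i$, and $\omega=\delta^{2n+2}$ for all other functions. Consider the following properties of an interval $I$:

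- $|I|\le1/\Lambda$;
- $\lambda_i$ is steady (one property for each $1\le i\le n$);
- $a^l_{cj}$ is steady (one for each $c$, $j$ and $l<R$);
- $s_c$ has no zero (one for each state constraint $c$).

Each property passes to subintervals, and their number $D$ is independent of $\delta$.

Let $M=\lceil\Lambda^5\rceil$, and suppose that there are $(nM)^{D+1}$ consecutive nonsimple intervals. Split them into $nM$ consecutive groups of equal cardinality. If a property fails on their union but holds on one group, restart inside that group. Each restart increases the number of properties that hold, so there are at most $D$ restarts. Finally, merge the groups $n$ at a time into *blocks*.

We obtain an interval $J$ made of $M$ nonsimple blocks, such that each property either holds on $J$ or fails on every block. Since $M/\Lambda>T$, we have $|J|\le1/\Lambda$.

Call a state constraint $c$ *touched* if $s_c$ has a zero in $J$. In that case it has $n$ zeros in every block. By Rolle's theorem, each $\psi_c^{(l)}$ with $l<n-d_c$ then has a zero in every block. If $c$ is not touched, then $\mu_c(J)=0$.

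Next we use a pigeonhole argument of the kind familiar from hole filling in elliptic regularity. Starting from a central block, form nested intervals by adding $\lceil4\Lambda\rceil$ blocks on each side at every stage. At least $\Lambda^3$ stages fit in $J$. Consider the finitely many measures
$$\mu_j,\qquad|d\lambda_i|,\qquad|da^l_{cj}|\ \ (l<R),\qquad s_c\,dt,\qquad|d\psi_c^{(l)}|\ \ (l<n-d_c).$$
Each has mass at most $C/\delta$. Hence the sum of $\log(\nu(\cdot)+\omega)$ over these measures $\nu$ increases by at most $C\Lambda$ over all stages. At some stage $W^-\subset W$ it increases by at most $1/\Lambda$. For every listed measure,
$$\nu(W\setminus W^-)\le(\nu(W)+\omega)/\Lambda.\tag{11}$$
Put $h=|W|$, so that $\delta\le h\le1/\Lambda$. Terms with a factor $Ch$ or $C/\Lambda$ can thus be absorbed. We record two consequences of this construction.

*A one-sided estimate.* Let $F$ be one of $\lambda_i$, $a^l_{cj}$, $\psi_c^{(l)}$, and suppose that it is unsteady on every block, with threshold $\theta$. If $\pm dF=\nu+\nu'$ on $W$ with $\nu\ge0$, then
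$$\nu(W)+\sup_W|F|\le C\big(|\nu'|(W)+\theta\big).\tag{12}$$
To see this, let $V=|dF|(W)$. By (10) and (11), $|F|\le C(V/\Lambda+\theta)$ on the first and last blocks of $W$. Integrating $dF$ gives $\nu(W)\le|\nu'|(W)+C(V/\Lambda+\theta)$. Since $V\le\nu(W)+|\nu'|(W)$, we get $V\le C(|\nu'|(W)+\theta)$, and (12) follows.

*A cutoff.* Each component of $W\setminus W^-$ contains a block $G$ whose two neighbors lie in that component and have length at most $2|G|$. To find it, start at the middle block, and move to a neighbor of more than twice the length whenever there is one. Lengths lie in $[\delta,1]$, so this stops within $\log_2(1/\delta)<1.5\Lambda$ moves.

Fix a smooth $\chi$ with values in $[0,1]$ that rises from $0$ to $1$ on the left such block, falls to $0$ on the right one, and is otherwise locally constant. We may take $|\chi^{(l)}|\le C|G|^{-l}$ on each of the two blocks, for $l\le n$. Note that $\chi=1$ on $W^-$.

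**Step 4: The estimate at a touched constraint.** Let $c$ be touched and of order $i$. Write $\psi=\psi_c$ and $\Sigma=\int_Ws_c\,dt$. The function $s_c$ is Lipschitz and exceeds $\delta$ somewhere in every block, so $\Sigma\ge\delta^2/C$.

Call a constraint $j$ of order at least $i$ *parallel* if $d_j=i$ and $\varsigma_j=\varsigma_c$, and *blocking* otherwise. Let $\mathsf p$ and $\mathsf b$ be the sums of $\mu_j(W)$ over these two classes. We will prove
$$\frac{\mathsf b}{4h}\le\frac1\Sigma\int\chi\lambda_i\psi\,dt+C(\mathsf p+\delta^{2n}).\tag{13}$$

Put $\bar a_j=\sup_W|a_{cj}|$. We first show that
$$\bar a_j\le C\Sigma\quad\text{if }a_{cj}\text{ is not steady on }J.\tag{14}$$
Let $l^*\ge1$ be the first index below $R$ for which $a^{l^*}_{cj}$ is steady on $J$, or $l^*=R$ if there is none. Let $X=\max_{l<l^*}\sup_W|a^l_{cj}|$. Apply (12) and (9) to $a^l_{cj}$ for each $l<l^*$. Take $\nu=|a^{l^*}_{cj}|\,dt$ when $l+1=l^*<R$, and $\nu=0$ otherwise. This gives $X\le C(hX+\Sigma+\omega)$, which proves (14).

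*Parallel constraints.* Here $a_{cj}=s_j-s_c$. If $\mu_j(W)>0$, this function takes both a nonpositive and a nonnegative value on $W$. It is then not steady, so $\bar a_j\le C\Sigma$.

*Blocking constraints.* Let $d=d_j-i$. We claim that
$$\Sigma\le h\bar a_j,\qquad a_{cj}\ge\bar a_j/2\ \text{ on }W.\tag{15}$$
If $d=0$, then $s_j=a_{cj}-s_c$, so $0\le s_c\le a_{cj}$.

If $d\ge1$, put $Y=\sup_W\sum_{l<d}|\psi^{(l)}|$. By (8), we may apply (12) to $\psi^{(d-1)}$ with $\nu=s_j\,dt$. The lower derivatives have zeros in $W$, so integration gives $Y\le C(h\bar a_j+hY+\omega)$. Since $Y>\delta$, this yields
$$Y\le Ch\bar a_j.\tag{16}$$

In both cases $s_c\le\bar a_j$ on $W$, which proves the first part of (15). By (14), $a_{cj}$ must then be steady, so $|a_{cj}|\ge\bar a_j/2$ on $W$. Its sign is positive if $d=0$. If $d\ge1$, (8) and (16) give
$$-\varsigma_j\psi^{(d)}\le a_{cj}+Ch\bar a_j\le2\bar a_j.\tag{17}$$
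Were $a_{cj}$ negative, $\psi^{(d-1)}$ would be strictly monotone on $W$. This is impossible, since it has a zero in every block. So (15) holds.

For $d\ge1$ we also need a local bound on each transition block $G$ of $\chi$. Integrating (17) from zeros of $\psi^{(d-1)}$ in the two neighboring blocks gives $|\psi^{(d-1)}|\le6\bar a_j|G|$ on $G$. Integrating further from zeros in $G$ gives
$$|\psi^{(l)}|\le6\bar a_j|G|^{d-l}\quad\text{on }G,\qquad l<d.\tag{18}$$

*Pairing with the costate.* For $l=0,\dots,n-i$, multiply equation $i+1+l$ of (7) by $(\chi\psi)^{(l)}$. Sum and integrate by parts. The costate terms telescope, leaving
$$\int\chi\lambda_i\psi\,dt=-\sum_{d_j\ge i}\int T_j\,d\mu_j,\qquad T_j=\sum_{l=0}^{d_j-i}\partial_{i+1+l}s_j\,(\chi\psi)^{(l)}.\tag{19}$$

If $d_j=i$, then $T_j=-\chi a_{cj}$ wherever $s_j=0$. If $d_j>i$, the Leibniz rule with (8), (16) and (18) shows that, $\mu_j$-almost everywhere on $W$,
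$$T_j=-\chi a_{cj}+O(h\bar a_j)+O(\bar a_j)\mathbf 1_{W\setminus W^-}.$$
By (11) and (15), each blocking constraint therefore contributes at least
$$\tfrac14\bar a_j\mu_j(W)-C\omega\ \ge\ \frac{\Sigma}{4h}\mu_j(W)-C\omega$$
to the right side of (19). The parallel constraints together contribute at least $-C\Sigma\mathsf p$. Dividing by $\Sigma$ and using $\omega/\Sigma\le C\delta^{2n}$ proves (13).

**Step 5: The contradiction.** Let $k\le n$ be the largest index for which $\lambda_k$ is steady on $J$. It exists because $\lambda_0=-1$. If $k=n$, then $s_+$ or $s_-$ vanishes almost everywhere on $J$, and the blocks would be simple. Hence $k<n$. Put
$$\theta=\delta^{2k+2},\qquad P_i=\sup_W|\lambda_i|,\qquad\mathsf m_i=\sum_{d_j\ge i}\mu_j(W),$$
and note that $P_k\ge\theta/\delta^2$.

For $k\le i<n$, the function $\lambda_{i+1}$ is unsteady on every block, with threshold at most $\theta$. By (7),
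$$-d\lambda_{i+1}=\lambda_i\,dt+\sum_{d_j=i}\varsigma_j\,d\mu_j+\sum_{d_j>i}O(1)\,d\mu_j.\tag{20}$$
Suppose that $c$ is touched and has such an order $i$. Apply (12) to (20), with $\nu$ the sum of the parallel multipliers, and substitute the result into (13). We obtain
$$\mathsf p\le C(hP_i+\mathsf b+\theta),\qquad\frac{\mathsf b}{8h}\le\frac1\Sigma\int\chi\lambda_i\psi\,dt+C(hP_i+\theta).\tag{21}$$

We now show by downward induction that
$$\mathsf m_i\le C(hP_i+\theta),\qquad k\le i\le n.\tag{22}$$
For $i=n$ this holds because $\mathsf m_n=\int_W|\lambda_n|\,dt$. Let $i<n$. If a constraint of order $i$ is touched, (22) follows from (21), since the integral there is at most $P_i\Sigma$. Otherwise $\mathsf m_i=\mathsf m_{i+1}$, and (12) with $\nu=0$ gives $P_{i+1}\le C(hP_i+\mathsf m_{i+1}+\theta)$. Inserting this into (22) for $i+1$ and absorbing $Ch\,\mathsf m_{i+1}$ completes the induction.

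Two cases remain.

*Some touched constraint $c$ of order $k$ has $\varsigma_c=-\operatorname{sign}\lambda_k$.* Then $\lambda_k\psi=-|\lambda_k|s_c$. Steadiness gives $|\lambda_k|\ge P_k/2$, and (11) gives $\int_{W^-}s_c\,dt\ge\Sigma/2$. So (21) implies $P_k/4\le C(hP_k+\theta)$. This contradicts $P_k\ge\theta/\delta^2$.

*There is no such constraint.* Then, for $i=k$, the first two terms on the right of (20) have the same sign. By (12) and (22),
$$\tfrac12hP_k+P_{k+1}\le C(\mathsf m_{k+1}+\theta)\le C(hP_{k+1}+\theta).$$
Thus $hP_k\le C\theta$, which contradicts $hP_k\ge\theta/\delta$.

This proves the claim of Step 3.

**Step 6: Replacement by arcs.** Return to the original constraints, without $\sigma$. Choose a constant $h_0>0$ so that all arcs with initial data taken from the bounded state set exist for time $h_0$, with uniformly bounded derivatives up to order $n+1$. Cut the simple intervals into pieces of length at most $h_0$, and let $\rho=\delta^{1/(2n)}$.

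On a piece shorter than $\rho$, use the arc $s_+=0$ that starts at the state of the minimizer. It satisfies both constraints of order $n$, and its state stays within $C\rho$ of that of the minimizer.

On any other piece, $|s_j|\le C\delta$ almost everywhere for some $j$. Let $\hat y$ be the arc of $s_j$ with the same initial values of $z_1,\dots,z_{d_j}$, and put $\Delta=y-\hat y$. Gronwall's inequality gives $|\Delta|\le C\delta$, and also $|\Delta^{(n)}|\le C$. The interpolation inequality for intermediate derivatives, on subintervals of length $\rho^2$, gives
$$|\Delta^{(l)}|\le C\big(\delta\rho^{-2l}+\rho^{2(n-l)}\big)\le C\rho^2,\qquad l<n.$$

The mean of $\Delta^{(n)}$ over any subinterval of length $\rho$ is therefore $O(\rho)$. On such a subinterval, $\hat y^{(n)}$ and the values of $\phi_\pm$ vary by $O(\rho)$. Since $y$ satisfies $s_\pm\ge0$, the arc satisfies $s_\pm\ge-C\rho$.

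Finally, $\sigma\le C\delta$ and $\|x(\tau)-x^1\|\le C\sqrt\delta$. The arcs thus form a $C\rho$-chain from $x^0$ to $x^1$. ∎

### C. Proof of Theorem 2

**(a)** Suppose that (FTOCP) is feasible at time $iT$. Its feasible control points form a compact set, so it has a solution. By Lemmas 1 and 4, the constraints hold until $(i+1)T$, and the tracking error at that time lies in $\mathcal E$. The remainder of the plan is thus feasible at the next step, with the same corridors. By induction, $x(NT)\in\mathcal E$. Lemma 1 with the safe pair $(0,0)$ covers all later times.

**(b)** The hypotheses of [1, Theorem 2] provide a plan with $S=N$ and $p=2n-1$ that satisfies our continuity, endpoint and state constraints, together with the certificate (4). On segment $k$, take the constant center $\bar x_k$, radius $b_1$, slope $0$ and $v_k^\pm=f(\bar x_k)\pm b_2$.

For $(\xi,v)$ as in Definition 2 and $x=\xi+e$, the two factors in (4) bound $1/g(x)$ and $|v-f(x)|+|K^\top e|$, respectively. So this is a corridor, and (5) holds with $b_{k,i}=b_1$. The remaining hypotheses in [1] are $0\in\mathcal X\ominus\mathcal E$ and (4) with $\bar x_k=0$ and $b_1=b_2=0$. They make $(0,0)$ safe.

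**(c)** Put $m=c_0\bar e+\epsilon$ and $\bar u=u_{\max}-m+\epsilon/2$. The existence of $x^\circ$ gives $m\le u_{\max}$ and $m\le\ell_j$. Hence $\bar u>0$, $0\in\mathcal X\ominus\mathcal E$ and $F^-(0)\le0\le F^+(0)$. By Lemma 3, $(0,0)$ is safe.

We construct the plan on one period, written $[0,T]$. All estimates are uniform as $\epsilon\to0$.

*Analytic models.* In the analytic case, use $M=1$ time window, with $\tilde f=f$ and $\tilde g=g$. In the $C^r$ case, use $M=\lceil\epsilon^{-1/r}\log(1/\epsilon)\rceil$ equal windows. On the window starting at $t'$, let $\tilde f$ and $\log\tilde g$ be the Taylor polynomials of degree $r-1$ of $f$ and $\log g$ at $x^\circ(t')$. Within distance $O(1/M)$ of that point, the errors are $O(M^{-r})=o(\epsilon)$.

After normalization, the constraints
$$L_j^\top x\le\ell_j-m,\qquad|y^{(n)}-\tilde f(x)|\le\bar u\,\tilde g(x)\tag{23}$$
belong to one analytic family. Its parameters are $m$, $\bar u$ and, in the $C^r$ case, the polynomial coefficients. The trajectory $x^\circ$ satisfies (23) on the corresponding window.

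Apply Theorem 1 with $\delta=\epsilon^3$ on each window, between the end states of $x^\circ$. The resulting arcs have bounded states and speeds, and the jumps in a window sum to $o(\epsilon^2)$. Each chain thus stays within $O(1/M)$ of the starting state of its window. Along every arc,
$$L_j^\top x\le\ell_j-m+o(\epsilon),\qquad|y^{(n)}-f(x)|\le\bar u\,g(x)+o(\epsilon).\tag{24}$$

*Polynomial pieces.* By Cauchy's existence theorem and compactness, there is a constant $h_1>0$ with the following property. About each of its times, an arc extends to a uniformly bounded holomorphic function on a disc of radius $4h_1$, and so do the functions $\tilde f\pm u_{\max}\tilde g$ along it.

Cut the arcs into pieces of length at most $h_1$. On each piece, replace these three functions by their Taylor polynomials of degree $p=\lceil3\log_2(1/\epsilon)\rceil+2n$. Cauchy's estimates bound the errors, and their first $n$ derivatives, by $O(\delta)$. The number of pieces is $S_0\le M\log^C(1/\epsilon)$, so $S_0\delta=o(\epsilon)$.

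*Removing the jumps.* Let $\tilde x$ and $\tilde v$ be the state and the $n$-th derivative of the resulting piecewise polynomial. For a polynomial $\varpi$ of degree less than $n$, solve
$$\dot x_d=Ax_d+B(\tilde v+\varpi),\qquad x_d(0)=x^\circ(0).$$
When $\varpi=0$, the difference $x_d-\tilde x$ is generated only by the jumps, and is $O(S_0\delta)$. The map $\varpi\mapsto\int_0^T\exp(A(T-t))B\varpi\,dt$ is a linear bijection onto $\mathbb R^n$, since it records the first $n$ moments of $\varpi$. So some $\varpi=O(S_0\delta)$ gives $x_d(T)=x^\circ(T)$. This plan is continuous, has order $p$, and still satisfies (24).

*Corridors.* By (24) and the definition of $c_0$,
$$\ell_j-\bar e-L_j^\top x_d\ge\epsilon-o(\epsilon),\qquad\pm\big(F^\pm(x_d)-v_d\big)\ge\tfrac12\epsilon g_{\min}-o(\epsilon).$$
Take $\bar x=x_d$. Let $v^\pm$ be the Taylor polynomials of $\tilde f\pm u_{\max}\tilde g$ found above, shifted by $\mp\big((\vartheta+\|K\|)\bar e+\epsilon g_{\min}/4\big)$. Then
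$$v^\pm=F^\pm(x_d)\mp\epsilon g_{\min}/4+o(\epsilon),$$
so Lemma 3 gives a corridor on each piece.

On each piece, the $q+2$ polynomials
$$\ell_j-\bar e-L_j^\top x_d,\qquad v^+-v_d,\qquad v_d-v^-$$
lie between $\epsilon/C$ and $C$. By Lemma 2, a common subdivision into $O(p\log(1/\epsilon))$ segments makes all their control points positive. Then (5) holds with $b_{k,i}=0$.

The size on one period is $O(S_0p^2\log(1/\epsilon))$. The plans for the $N$ periods join at the states $x^\circ(iT)$, which proves (c). In the $C^r$ case, $f$ and $g$ entered the estimates only through the stated norms. ∎

### D. Finding an Initialization

Fix an analytic system and $N$, and use (23) with $\delta=\epsilon^3$. Take as vertices the points $(t,x)$ of a grid with mesh of order $\delta$, which includes the times $iT$ and covers $[0,NT]$ times a bounded neighborhood of $\mathcal X$.

Let $t\le t'$ lie in a common period, with $t'-t\le2h_1$. Join $(t,x)$ to $(t',x')$ if, for some $j$, the arc of $s_j$ started from the first $d_j$ coordinates of $x$ exists on $[t,t']$ and meets two conditions. It violates no constraint by more than $\sqrt\delta$, and its end states lie within $\sqrt\delta$ of $x$ and $x'$. This graph has $\epsilon^{-O(1)}$ vertices and edges.

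Rounding the pieces constructed in Appendix C to the grid perturbs them by $O(\delta)$. So there is a path with $N\log^C(1/\epsilon)$ edges from a state within $\sqrt\delta$ of $x(0)$ at time $0$ to a state within $\sqrt\delta$ of the origin at time $NT$. Breadth-first search finds a path that is no longer.

The arcs of that path satisfy (24), and their jumps sum to $o(\epsilon)$. The rest of Appendix C then applies, with the intermediate states at the times $iT$ taken from the path.

### E. Proof of Theorem 3

For small $\epsilon$, both choices of $f$ satisfy $-2\le f\le1/4$ on $[0,2]$ and $|f|\le1/4$ on $[-1/4,0]$. Define
$$D_\epsilon=\int_0^1\frac{\xi\,d\xi}{1-\epsilon-f(\xi)}\le1,\qquad x^\epsilon=(2-\epsilon-D_\epsilon,\,1).$$
The input $u=-(1-\epsilon)$ brings $x^\epsilon$ to $(2-\epsilon,0)$ within time $2$. A return with $-1/4\le x_2\le0$ and $|\dot x_2|\le1/4$ then reaches the origin in bounded time, and the state can rest there. This trajectory has margin $\epsilon$.

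Now write $(x_1,x_2)$ for the plan, and set
$$s=v_d-f(x_2)+1\ge0,\qquad H=x_1+\int_0^{x_2}\frac{\xi\,d\xi}{1-f(\xi)}.$$
Initially $H\ge2-6\epsilon$, because $D_\epsilon-D_0\le4\epsilon/3$ and the integrand is at most $8/3$. At the first zero of $x_2$ we have $H\le2$. Until then, $\dot H=x_2s/(1-f(x_2))\ge0$ and $\dot x_2\ge-3$. Hence $x_2\ge1/2$ on $[0,1/8]$, and
$$\int_0^{1/8}s\,dt\le36\epsilon.\tag{25}$$
For $f=-x_2$, it follows that
$$x_2(t)=2e^{-t}-1+O(\epsilon)\quad\text{on }[0,1/8].\tag{26}$$
Let $h_k$ be the length of $I_k\cap[0,1/8]$.

**(a)** Since $\alpha\ge1$, (4) gives $b_1+b_2\le1$. For $t,t'$ in segment $k$,
$$v_d(t)\ge-(\bar x_k)_2+b_1-1\ge-x_2(t')-1,$$
so $s(t)\ge x_2(t)-x_2(t')$. Take $t'$ to be the right end of $I_k\cap[0,1/8]$. By (26), $s(t)\ge t'-t-O(\epsilon)$ on that set. Then (25) gives $\sum_kh_k^2=O(\epsilon)$, while Cauchy–Schwarz gives $\sum_kh_k^2\ge1/(64S)$.

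**(b)** Some $h_k$ is at least $1/(8S)$. On that interval, take the $(p+1)$-th finite difference of (26) with step $\Delta=h_k/(p+1)$. It annihilates $x_2+1$. Applied to $2e^{-t}$, it has modulus at least $(\Delta/2)^{p+1}$. Thus $(\Delta/2)^{p+1}\le2^{p+1}O(\epsilon)$, which is the claim.

**(c)** Put $\eta=\epsilon^{1/r}$. By (25), $x_2$ falls by at least $1/16$ on $[0,1/8]$, so it crosses at least $1/(200\eta)$ full periods of $f$. Each period contains a band where $f>0$, and a negative band of width $2\eta$ where $f\le-10^5\epsilon/2$.

The first complete downward crossing of a negative band takes time at least $2\eta/3$. If $v_d+1=f+s$ is nonnegative throughout that crossing, the crossing contributes at least $10^5\epsilon\eta/3$ to (25). This can happen for at most $108/(10^5\eta)$ bands.

Therefore $v_d+1$ is negative at some time in at least $1/(400\eta)$ of these crossings. Between any two of them it is positive, while $x_2$ crosses a band where $f>0$. A piecewise polynomial with $S$ pieces of degree at most $p$ changes sign at most $S(p+1)$ times, which proves the claim. ∎
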